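\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\spn}{span}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Convexification, proper efficiency and transformation in multi-objective optimization: Necessary and sufficient conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study when a multi-objective problem can be made convex in the objective space by transforming its objectives. For an arbitrary problem, we prove that convex increasing transformations can do this if and only if a cumulative form of Geoffrion's trade-off bound holds. With three or more objectives, the same condition, read in an explicitly constructed scale, decides whether any continuous order-preserving transformation can do it, provided that every level of every objective meets a full-dimensional piece of the efficient frontier. No smoothness is assumed. For mixed-integer linear problems we obtain a finite test which needs no such proviso. For polynomial problems we give an explicit family of transformations which succeeds whenever any convex bi-Lipschitz transformation does.
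\end{abstract}

\section{Introduction}

Let $X$ be a set and $f:X\to\R^p$, $p\ge 2$. We are concerned with the problem
\begin{equation}\label{MO}
\min\ f(x)\quad \text{s.t. } x\in X .
\end{equation}
A point $\bar x\in X$ is properly efficient in the sense of Geoffrion \cite{Geo} if, for some $M>0$,
\begin{equation}\label{geo}
\max_i\big(f_i(\bar x)-f_i(x)\big)\le M\max_j\big(f_j(x)-f_j(\bar x)\big)\qquad\text{for all }x\in X .
\end{equation}
When $f(X)+\R^p_+$ is convex, these points are exactly the minimizers of weighted sums with positive weights. Without convexity, weighted sums may miss almost all of them.

Replacing each $f_i$ by $g_i(f_i)$, with $g_i$ strictly increasing, keeps the efficient solutions and may create convexity. Li \cite{Li} proved that high powers convexify a smooth frontier with bounded trade-off rates, and Li and Biswal \cite{LB} treated exponentials. Such transformations are used in radiotherapy planning \cite{Rome} and in the study of connectedness \cite{Hir}. Zamani and Soleimani-damaneh \cite{ZS}, citing convexification as a motive, studied sufficient conditions for a transformation to preserve proper efficiency. Neussel and Stein showed under regularity assumptions that transformations preserving efficiency act componentwise \cite{NS1}, and that those which also preserve supportedness are the ones with convex increasing components \cite{NS2}. They also gave sufficient conditions for reaching further efficient points in this way \cite{NS2,NS3}.

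These results do not say which problems can be convexified. That question was studied in 1978 in mathematical economics. Kannai and Mantel \cite{KM} found sets in $\R^3$ which no rescaling of the axes makes convex, and Weber \cite{Web} examined several classes of sets. To our knowledge, no general necessary and sufficient condition has been given for $p\ge3$.

We give such a condition, and it is a strengthening of \eqref{geo}. A failure of convexity is a move between two attainable points whose gain exceeds its loss, both being valued with the local weights at the starting point. The condition bounds the product of the gain-to-loss ratios of any finite family of moves in terms of how much the moves overlap on the coordinate axes. It characterizes convexifiability by convex transformations for every problem (Theorem \ref{T1}). For $p\ge3$ and a frontier which is \emph{full} (Definition \ref{Dfull}), we construct a scale in which it characterizes convexifiability by arbitrary transformations (Theorem \ref{T2} and Corollary \ref{Cfull}). The reduction rests on a rigidity property: where trade-offs are uniformly bounded, a convexifying transformation has to be bi-Lipschitz, so it cannot disturb proper efficiency.

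Section \ref{S2} fixes the terminology. Section \ref{S3} treats convex transformations and Section \ref{S4} general ones. Mixed-integer linear and polynomial problems are the subject of Section \ref{S5}, and Section \ref{S6} concludes.

\section{Terminologies and notations}\label{S2}

We write $e$ for the vector of ones, $e^i$ for the unit vectors, and $y\leqq z$ for $z-y\in\R^p_+$. The closed interval with endpoints $s,t$, in either order, is $[s,t]$. Measures are nonnegative Borel measures.

Fix an open box $Y=I_1\times\dots\times I_p$, possibly unbounded. It may contain $f(X)$, or be a region of interest such as the box between the ideal and nadir points. Put
\[
A=Y\cap\cl\big(f(X)+\R^p_+\big),
\]
and exclude the trivial cases $A=\emptyset$ and $A=Y$. Then $A$ is an \emph{upper set}: it is closed in $Y$ and $(A+\R^p_+)\cap Y=A$. Our criteria apply to all upper sets. The \emph{frontier} $F$ is the boundary of $A$ in $Y$. The Pascoletti--Serafini function \cite{PS}
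\[
u_A(y)=\min\{t:\ y+te\in\cl(A+\R^p_+)\},\qquad y\in\R^p,
\]
is Lipschitz, nonincreasing in each variable, and satisfies $u_A(y+te)=u_A(y)-t$. Within $Y$ we have $A=\{u_A\le0\}$ and $F=\{u_A=0\}$.

\begin{definition}
A \emph{rescaling} is a map $g(y)=(g_1(y_1),\dots,g_p(y_p))$ with each $g_i:I_i\to\R$ continuous and strictly increasing. It \emph{convexifies} $A$ if $g(A)$ is convex. If such a $g$ exists, $A$ is \emph{convexifiable}.
\end{definition}

Note that $g(A)$ is an upper set in the box $g(Y)$. A function on an open interval is of \emph{class P} if it is an indefinite integral of $\exp a$, with $a$ of locally bounded variation. This class is closed under composition and inversion, and contains the strictly increasing convex or concave functions. A rescaling is called convex, or of class P, if its components are.

The first lemma shows that rescalings exhaust the continuous $\R^p_+$-transformations of \cite{Hir,ZS}. It is known in various forms; compare \cite{NS1}.

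\begin{lemma}
Let $\phi:Y\to\R^p$ be continuous, with $y\leqq z\Leftrightarrow\phi(y)\leqq\phi(z)$. Then $\phi$ is a rescaling followed by a permutation of the coordinates.
\end{lemma}
\begin{proof}
The map is injective, so $\phi(Y)$ is open by invariance of domain. Two distinct comparable points of an open set differ in only one coordinate exactly when the points of the set between them are totally ordered. Hence, for $t>0$, the vector $\phi(y+te^i)-\phi(y)$ is a positive multiple of some $e^{\pi(i)}$. By continuity and connectedness, $\pi(i)$ does not depend on $(y,t)$. Since $\phi(Y)$ is open, $\pi$ is onto.
\end{proof}

\begin{lemma}\label{Lbasic}
Let $A$ be an upper set.
\begin{enumerate}[(i)]
\item If $A$ is convex and $h$ is a convex rescaling, then $h(A)$ is convex.
\item If a rescaling of class P convexifies $A$, then so does a convex rescaling.
\item If $A$ is convex near each of its points, then $A$ is convex.
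\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) follows from $h(\theta y+(1-\theta)z)\leqq\theta h(y)+(1-\theta)h(z)\in h(Y)$. For (ii), write $g_i'=\exp(a_i-b_i)$ with $a_i,b_i$ nondecreasing, and let $\tilde g_i'=\exp a_i$. Then $\tilde g\circ g^{-1}$ is convex, and (i) applies. For (iii), use Tietze's theorem that a closed, connected, locally convex subset of $\R^p$ is convex \cite{Val}. It applies to every nonempty intersection of $A$ with a compact box in $Y$, since this set is star-shaped about the top corner.
\end{proof}

\begin{remark}\label{Rws}
Suppose that $f(X)$ lies in a compact subset of $Y$. By \eqref{geo}, a locally bi-Lipschitz rescaling $g$, and in particular a convex one, preserves the properly efficient solutions. If $g$ also convexifies $A$, then $\cl(g(f(X))+\R^p_+)$ is convex. By the usual separation argument \cite{Ben,Geo}, the properly efficient solutions of \eqref{MO} are then exactly the minimizers of the sums $\sum_i\lambda_ig_i(f_i(x))$ with all $\lambda_i>0$.
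\end{remark}

\section{Convexification and proper efficiency: A cumulative bound}\label{S3}

A vector $n$ is a \emph{local weight} of $A$ at $y\in A$ if $\langle n,z-y\rangle\ge-o(\|z-y\|)$ as $z\to y$ in $A$. Equivalently, $-n$ is a regular normal. Necessarily $n\geqq0$.

\begin{definition}
Let $y,z\in A$, and let $n$ be a local weight at $y$. The \emph{gain} and the \emph{loss} of $\tau=(y,z,n)$ are
\[
G(\tau)=\sum_i n_i(y_i-z_i)^+,\qquad L(\tau)=\sum_i n_i(z_i-y_i)^+ .
\]
We call $\tau$ a \emph{trade} if $G(\tau)>L(\tau)$. If also $L(\tau)>0$, its \emph{load} on level $t$ of objective $i$ is
\[
w_i(\tau,t)=\begin{cases}
n_i(t-z_i)/G(\tau),& z_i<t\le y_i,\\
n_i(z_i-t)/L(\tau),& y_i\le t<z_i,\\
0,&\text{otherwise.}
\end{cases}
\]
\end{definition}

The load is the fraction of the gain, or of the loss, which is incurred in objective $i$ after level $t$ has been passed. A convex set has no trades.

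\begin{theorem}\label{T1}
For any upper set $A$, the following are equivalent.
\begin{enumerate}[(a)]
\item Some convex rescaling convexifies $A$.
\item There are locally finite measures $\rho_i$ on $I_i$ such that every trade has positive loss and satisfies
\begin{equation}\label{meas}
\log\frac{G(\tau)}{L(\tau)}\le\sum_i\int w_i(\tau,t)\,d\rho_i(t).
\end{equation}
\item Every trade has positive loss, and there are continuous functions $\kappa_i:I_i\to(0,\infty)$ such that every finite family of trades, with repetitions allowed, satisfies
\begin{equation}\label{cum}
\sum_\nu\log\frac{G(\tau_\nu)}{L(\tau_\nu)}\le\max_i\,\sup_{t\in I_i}\ \kappa_i(t)\sum_\nu w_i(\tau_\nu,t).
\end{equation}
\end{enumerate}
In (b) it suffices that each point of $Y$ have a neighbourhood such that the requirement holds for the trades with $y,z$ in it. If $R_i$ is a distribution function of $\rho_i$, a convexifying rescaling is given by
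\begin{equation}\label{form}
g_i(t)=\int^t\exp\big(2R_i(s)\big)\,ds .
\end{equation}
\end{theorem}

Taking $g_i''/g_i'$ as the unknown is familiar from the different problem of concavifying a single quasiconcave function \cite{CR,Kan}. The passage between (b) and (c) is a duality of the kind used for marginal problems \cite{Kel}. The main work is (b)$\Rightarrow$(a), where the frontier is nonsmooth and the measures may have atoms.

\begin{proof}
Given a triple $(y,z,n)$ with $G,L>0$, define two averages of a function $\xi(i,s)$ by
\[
E_G\xi=\frac1G\sum_{z_i<y_i}n_i\int_{z_i}^{y_i}\xi(i,s)\,ds,\qquad
E_L\xi=\frac1L\sum_{z_i>y_i}n_i\int_{y_i}^{z_i}\xi(i,s)\,ds .
\]
From now on $\xi(i,s)=\rho_i([y_i,s])$. By Fubini's theorem, \eqref{meas} says
\begin{equation}\label{avg}
\log(G/L)\le E_G\xi+E_L\xi ,
\end{equation}
and this is trivially true when $G\le L$.

\medskip\noindent
(a)$\Rightarrow$(b). Let $g$ be a convex rescaling with $g(A)$ convex, and let $r_i$ be the logarithm of the right derivative of $g_i$. Let $\mu_i$ and $\rho_i$ be the Stieltjes measures of $r_i$ and $\sinh 2r_i$. For $a\le b$,
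\[
\sinh2b-\sinh2a=2\cosh(a+b)\sinh(b-a)\ge \exp(b-a)-1 .
\]
Hence $\mu_i(J)\le \exp\mu_i(J)-1\le\rho_i(J)$ for each compact interval $J$.

Let $(y,z,n)$ be a trade. The curve $g^{-1}((1-\theta)g(y)+\theta g(z))$, $0\le\theta\le1$, lies in $A$. Its initial velocity has components $v_i=(g_i(z_i)-g_i(y_i))/g_i'(y_i)$, where the derivative is taken on the side of $z_i$. Thus $\langle n,v\rangle\ge0$. As $G>0$, this forces $L>0$. By Jensen's inequality,
\[
0\le\langle n,v\rangle\le L\,E_L(1+\xi)-G\,E_G\exp(-\xi)\le L\exp(E_L\xi)-G\exp(-E_G\xi),
\]
which is \eqref{avg}.

\medskip\noindent
(b)$\Rightarrow$(c). Choose $\kappa_i$ with $\sum_i\int\kappa_i^{-1}d\rho_i\le1$ and add the inequalities \eqref{meas}.

\medskip\noindent
(c)$\Rightarrow$(b). Regard $\kappa$ and $w(\tau)$ as functions on the disjoint union $T$ of the $I_i$. The set $\mathcal M$ of measures on $T$ of mass at most one is convex and vaguely compact. The function $\kappa w(\tau)$ is bounded, nonnegative, upper semicontinuous and compactly supported. So $m\mapsto\int\kappa w(\tau)\,dm$ is upper semicontinuous on $\mathcal M$. For trades $\tau_1,\dots,\tau_N$, the set
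\[
\Big\{v\in\R^N:\ \text{for some }m\in\mathcal M,\ \ v_\nu\le\int\kappa w(\tau_\nu)\,dm\ \text{ for all }\nu\Big\}
\]
is therefore closed and convex. If it missed the vector $(\log(G(\tau_\nu)/L(\tau_\nu)))_\nu$, separation would give $\theta\geqq0$ with
\[
\sum_\nu\theta_\nu\log\frac{G(\tau_\nu)}{L(\tau_\nu)}>\sup_T\ \kappa\sum_\nu\theta_\nu w(\tau_\nu).
\]
We could take $\theta$ rational, and then integral, contrary to \eqref{cum}. By compactness, one $m\in\mathcal M$ serves all trades. Put $\rho=\kappa m$.

\medskip\noindent
(b)$\Rightarrow$(a). Assume the local form of (b). Define $g$ by \eqref{form}, and put $B=g(A)$ and $u=u_B$. Let $\Sigma_i$ be the countable set of images under $g_i$ of the atoms of $\rho_i$. Suppose that $B$ is not convex.

\emph{Step 1: a tangent chord in general position.} We find a frontier point $c$ of $B$ and a vector $d$ without zero components such that
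\begin{enumerate}[(I)]
\item $u(c+sd)<0$ for all small $s\ne0$;
\item $S=\{i:c_i\in\Sigma_i\}$ has at most two elements, and if it has two, then $c-re^k\in B$ for all $k\notin S$ and all small $r>0$.
\end{enumerate}
By Lemma \ref{Lbasic}(iii), there is a frontier point near which $B$ is not convex. Take a ball around it so small that $x+u(x)e\in g(Y)$ for all $x$ in the ball. The ball contains a segment $a+[0,1]d$ on which the maximum of $u$ exceeds both endpoint values. This persists under small changes of $a$ and $d$, so we may assume that the components of $d$ are distinct.

Consider the countably many flats $W=\{x:x_i=s,\ x_j=s'\}$ with $i\ne j$, $s\in\Sigma_i$, $s'\in\Sigma_j$. Let $Z_W$ consist of the boundary of $W\cap\{u\le0\}$ relative to $W$, together with the points of $W$ having a third coordinate $x_k\in\Sigma_k$. This set is meagre in $W$. Since $d_i\ne d_j$, the plane $\spn\{d,e\}$ is complementary to $W$. So $Z_W+\spn\{d,e\}$ is meagre in $\R^p$. By Baire's theorem, a small change of $a$ makes $a+\spn\{d,e\}$ miss every $Z_W$.

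The function $u(a+s(d+\epsilon e))=u(a+sd)-\epsilon s$ has a unique maximizer $s_0\in[0,1]$ for all but countably many $\epsilon$. Indeed, its maximum is convex in $\epsilon$, and is not differentiable where there are two maximizers. Take such an $\epsilon$, so small that $0<s_0<1$, with all components of $d+\epsilon e$ nonzero. Put $c=a+s_0d+u(a+s_0d)e$ and replace $d$ by $d+\epsilon e$. Then (I) holds, and (II) holds because $c$ lies in no $Z_W$.

After replacing $d$ by $-d$ if necessary, we are in one of two cases:
\[
\text{Case 1: } d_i>0\text{ for all }i\in S;\qquad\text{Case 2: } S=\{i,j\}\text{ and }d_j<0<d_i .
\]

\emph{Step 2: a sequence of profitable moves in $B$.} Let $\bar y=g^{-1}(c)$. Choose an open box $N=\prod_l N_l$ around $\bar y$, relatively compact in $Y$, in which (b) holds and with $\rho_l(N_l\setminus\{\bar y_l\})\le\frac12$ for all $l$. By (I), we can choose $s>0$ and then $\eta>0$ so that $b=c+sd-\eta e\in B\cap g(N)$ and $b-c$ has the signs of $d$. Put $z=g^{-1}(b)$.

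A Lipschitz function has zero gradient almost everywhere on the preimage of a countable set. So almost every $x$ is \emph{good}, in the sense that $u$ is differentiable at $x$, and $\nabla u(x)=-e^l$ whenever $x_l+u(x)\in\Sigma_l$. There are good points $x^\nu\to c$ such that $\lambda^\nu=-\nabla u(x^\nu)$ satisfies $\limsup\langle\lambda^\nu,d\rangle\le0$. Otherwise $u$ would decrease along $d$ near $c$, contrary to (I). Goodness and $\nabla u$ are invariant under translation along $e$, so we may assume $u(x^\nu)=0$. Then $\lambda^\nu$ is a local weight of $B$ at $x^\nu$, and $\langle\lambda^\nu,e\rangle=1$. The gain $G'_\nu$ and the loss $L'_\nu$ of $(x^\nu,b,\lambda^\nu)$ are bounded, and for large $\nu$
\begin{equation}\label{viol}
G'_\nu-L'_\nu=\langle\lambda^\nu,x^\nu-b\rangle\ge\eta/2 .
\end{equation}

\emph{Step 3: the contradiction.} Let $y^\nu=g^{-1}(x^\nu)$, with $\nu$ large. If some $y^\nu_l$ were an atom of $\rho_l$, then $\lambda^\nu=e^l$. As $g$ is locally bi-Lipschitz, $e^l$ would be a local weight of $A$ at $y^\nu$. By \eqref{viol}, $(y^\nu,z,e^l)$ would be a trade with zero loss, which is excluded.

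Hence $g$ is differentiable at $y^\nu$, and $n^\nu_l=\lambda^\nu_lg_l'(y^\nu_l)$ defines a local weight of $A$ there. The triple $(y^\nu,z,n^\nu)$ has $G>0$, hence $L>0$. By \eqref{form},
\[
G'_\nu=G\,E_G\exp(-2\xi),\qquad L'_\nu=L\,E_L\exp(2\xi)\ge L\exp(E_L\xi).
\]
Together with \eqref{avg}, this gives
\begin{equation}\label{key}
G'_\nu/L'_\nu\le\exp(E_G\xi)\,E_G\exp(-2\xi).
\end{equation}
We have $\exp(-2t)\le1-t$ on $[0,\frac12]$. So any random variable $\xi$ with values in $[m,m+\frac12]$, $m\ge0$, satisfies
\begin{equation}\label{osc}
E\exp(-2\xi)\le\exp(-2m)\,(1-E(\xi-m))\le\exp(-E\xi).
\end{equation}
In Case 1 no coordinate of $S$ contributes to the gain, so $0\le\xi\le\frac12$ in \eqref{key}. Hence $G'_\nu\le L'_\nu$, contrary to \eqref{viol}.

In Case 2, let $k\notin S$ and use (II) to form the triples $(y^\nu,g^{-1}(c-re^k),n^\nu)$, with $r$ small and fixed. Their losses tend to zero. By (b), their gains are at most a constant times their losses. Hence $n^\nu_k\to0$. For $(y^\nu,z,n^\nu)$ we have $G\ge G'_\nu\ge\eta/2$. So the $E_G$-probability of
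\[
\{(j,s):\ z_j\le s<\min(y^\nu_j,\bar y_j)\}
\]
tends to one. On this set $\xi$ varies by at most $\frac12$, and everywhere it is bounded independently of $\nu$. Now \eqref{key} and \eqref{osc} give $\limsup G'_\nu/L'_\nu\le1$. Since $L'_\nu$ is bounded, this again contradicts \eqref{viol}.
\end{proof}

For bi-Lipschitz rescalings the criterion involves a single constant, as \eqref{geo} does.

\begin{corollary}\label{C1}
A convex bi-Lipschitz rescaling convexifies $A$ if and only if (b) holds with finite measures. This happens if and only if every trade has positive loss and, for some $M>1$, every finite family of trades satisfies
\[
\prod_\nu\frac{G(\tau_\nu)}{L(\tau_\nu)}\le M^{\,\sup_{i,t}\sum_\nu w_i(\tau_\nu,t)} .
\]
\end{corollary}
\begin{proof}
In the preceding proof, bounded $r_i$ give finite $\rho_i$, and finite $\rho_i$ make \eqref{form} bi-Lipschitz. Finite $\rho_i$ also allow constant $\kappa_i=\log M$, and conversely.
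\end{proof}

\begin{remark}\label{Radd}
For a trade put
\[
V=G-L=\langle n,y-z\rangle,\qquad Q_\rho=\sum_in_i\int_{[y_i,z_i]}|z_i-t|\,d\rho_i(t).
\]
The left side of \eqref{meas} lies between $V/G$ and $V/L$, and the right side between $Q_\rho/G$ and $Q_\rho/L$. So on any class of trades with $G/L$ bounded, \eqref{meas} is equivalent to $V\le Q_\rho$, up to multiplying $\rho$ by a constant.
\end{remark}

The classical schemes correspond to particular measures. Let $Y$ be bounded and $A=\{y\in Y:h(y)\ge0\}$, where $\nabla h$ is Lipschitz and $\nabla h\geqq\epsilon e$, $\epsilon>0$. Up to scaling, a trade has $h(y)=0$ and $n=\nabla h(y)$. So $G/L$ is bounded and $V\le C\|y-z\|^2$. Thus any $\rho_i$ with sufficiently large densities satisfy (b).
\begin{itemize}
\item \textbf{Exponential transformation} \cite{LB}: $d\rho_i=K\,dt$ gives $\exp(2Kt)$, up to an affine change.
\item \textbf{Power transformation} \cite{Li}: $d\rho_i=K\,dt/(t-y^U_i)$, with $y^U_i<\inf I_i$, gives $(t-y_i^U)^{2K+1}$.
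\end{itemize}

\section{General transformations and proper efficiency}\label{S4}

In this section $p\ge3$, and rescalings are only assumed to be continuous and strictly increasing.

\begin{definition}\label{Dfull}
A point $c\in F$ is \emph{strict} if some neighbourhood of $c$ contains no two distinct comparable points of $F$. It is \emph{uniformly proper} if, for some $M>0$,
\begin{equation}\label{up}
\max_i(y_i-z_i)\le M\max_j(z_j-y_j)\qquad\text{for all }y,z\in F\text{ near }c .
\end{equation}
The frontier is \emph{full} if each hyperplane $\{y_i=t\}$, $t\in I_i$, $i=1,\dots,p$, contains a strict point. It is \emph{properly full} if each contains a uniformly proper point.
\end{definition}

Only one such point is required on each level, and the rest of $F$ is arbitrary. Both kinds of points form open subsets of $F$, and uniformly proper points are strict. Every rescaling preserves strictness. Locally bi-Lipschitz ones preserve uniform properness.

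\begin{lemma}\label{Lgraph}
Let $c$ be strict. For each $i$, the set $A$ is given near $c$ by $y_i\ge\psi_i(y_{-i})$, where $\psi_i$ is continuous and strictly decreasing in each of the other coordinates $y_{-i}$. If $A$ is convex, then $c$ is uniformly proper.
\end{lemma}
\begin{proof}
For small $t>0$, strictness shows that $c+te^i$ is interior to $A$ and that $c-te^i\notin A$. Nearby parallel segments therefore cross $F$, and do so exactly once. This defines $\psi_i$. It is continuous because its graph is closed, and strictly decreasing by strictness. If $A$ is convex, each $\psi_i$ is convex, hence Lipschitz near $c_{-i}$. For $y,z\in F$ near $c$, with $\vee$ the componentwise maximum,
\[
y_i-z_i\le\psi_i(y_{-i})-\psi_i(y_{-i}\vee z_{-i})\le M\max_j(z_j-y_j)^+ .
\]
By strictness $\max_j(z_j-y_j)\ge0$, so \eqref{up} holds.
\end{proof}

A \emph{chart for objective $i$} at a strict point $c$ is obtained as follows. Choose two further indices $j,k$, freeze the remaining coordinates at their values in $c$, and write $F$ near $c$ as $y_j=\psi(y_i,y_k)$. Choose compact intervals $J=[t_0,t_1]$ and $J'$ with $c_i$ and $c_k$ in their interiors. Take them so small that $\psi$ is defined near $J\times J'$ and its graph consists of strict points, and of uniformly proper points if $c$ is one.

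For small $\epsilon>0$ and $t\in J$, define $T_\epsilon(t)>t$ by
\[
\psi(T_\epsilon(t),c_k-\epsilon)=\psi(t,c_k).
\]
The map $T_\epsilon$ is continuous, and tends uniformly to the identity as $\epsilon\to0$. Let $N_\epsilon(t)$ be the number of points of the sequence $t_0,T_\epsilon(t_0),T_\epsilon^2(t_0),\dots$ which are less than $t$. The \emph{counting scale} of the chart is
\[
s(t)=\limsup_{\epsilon\to0}N_\epsilon(t)/N_\epsilon(t_1),\qquad t\in J .
\]
It counts how often objective $i$ can pay for one fixed improvement of objective $k$. This is the idea of a standard sequence in measurement theory \cite{KLST}.

\begin{lemma}\label{Lrigid}
Let $g$ convexify $A$, and let $c$ be strict. For any chart for objective $i$ at $c$, the function $s\circ g_i^{-1}$ is increasing and bi-Lipschitz on $g_i(J)$. If $c$ is uniformly proper, then $g_i$ is bi-Lipschitz on $J$.
\end{lemma}
\begin{proof}
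By Lemma \ref{Lgraph}, $g$ maps the graph of $\psi$ to uniformly proper points of $g(A)$. The two frontier points which define $T_\epsilon(t)$ differ only in coordinates $i$ and $k$. Put $\epsilon'=g_k(c_k)-g_k(c_k-\epsilon)$. By \eqref{up} and compactness, there is $M$ such that, for small $\epsilon$,
\[
\epsilon'/M\le g_i(T_\epsilon(t))-g_i(t)\le M\epsilon',\qquad t\in J .
\]
For $t<t'$ and $\Delta=g_i(t')-g_i(t)$ it follows that
\[
\Delta/(M\epsilon')-1\le N_\epsilon(t')-N_\epsilon(t)\le M\Delta/\epsilon'+1 .
\]
In particular, $\epsilon'N_\epsilon(t_1)$ stays between two positive constants. Divide by $N_\epsilon(t_1)$ and let $\epsilon\to0$ to get $\Delta/C\le s(t')-s(t)\le C\Delta$. If $c$ is uniformly proper, the same computation applies with the identity in place of $g$. So $s$ is bi-Lipschitz, and hence so is $g_i$.
\end{proof}

Now let $F$ be properly full. Split each $I_i$ into a locally finite family of non-overlapping compact intervals, each contained in the interval $J$ of a chart for objective $i$ at a uniformly proper point. The function $\psi$ of this chart is Lipschitz, and its partial derivatives lie in some interval $[-M,-1/M]$. On the corresponding piece of $I_i$ put, almost everywhere,
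\begin{equation}\label{mean}
a_i(t)=\frac1{|J'|}\int_{J'}\log\frac{\partial_1\psi(t,r)}{\partial_2\psi(t,r)}\,dr ,
\end{equation}
and let $\sigma_i$ be an indefinite integral of $\exp a_i$ on $I_i$. Thus $\sigma_i'$ is a geometric mean of marginal rates of substitution. The rescaling $\sigma$ is locally bi-Lipschitz. Any choice of charts will do in what follows.

\begin{theorem}\label{T2}
Let $p\ge3$, and let $F$ be properly full.
\begin{enumerate}[(i)]
\item If $g$ convexifies $A$, then $g\circ\sigma^{-1}$ is of class P. In particular, $g$ is locally bi-Lipschitz, and preserves the properly efficient solutions of every problem whose image lies in a compact subset of $Y$.
\item $A$ is convexifiable if and only if $\sigma(A)$ satisfies condition (c) of Theorem \ref{T1}.
\item If each function $\psi$ used in \eqref{mean} is semialgebraic or has a Lipschitz gradient, then $A$ is convexifiable if and only if $A$ itself satisfies (c).
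\end{enumerate}
\end{theorem}
\begin{proof}
(i) By Lemma \ref{Lrigid}, $g$ is locally bi-Lipschitz. Fix one of the charts and define $\chi$ by
\[
\chi(g_i(t),g_k(r))=g_j(\psi(t,r)).
\]
This function is convex near the rectangle $g_i(J)\times g_k(J')$, and its partial derivatives are bounded and bounded away from zero. The gradient of a convex function is locally of bounded variation \cite[Section 6.3]{EG}. Hence so is $h=\log(\partial_1\chi/\partial_2\chi)$.

The maps involved are bi-Lipschitz in each variable, so the chain rule holds almost everywhere. It gives
\[
\log\frac{\partial_1\psi(t,r)}{\partial_2\psi(t,r)}=h(g_i(t),g_k(r))+\log g_i'(t)-\log g_k'(r).
\]
Averaging over $r$, we obtain $a_i(t)=\log g_i'(t)+H(g_i(t))+\text{const}$, where
\[
H(x)=\frac1{|J'|}\int_{g_k(J')}h(x,x')\,(g_k^{-1})'(x')\,dx' .
\]
Since $h$ has bounded variation, $\iint|h(x+\delta,x')-h(x,x')|\,dx\,dx'=O(|\delta|)$ over the rectangle. The weight $(g_k^{-1})'$ is bounded, so $\int|H(x+\delta)-H(x)|\,dx=O(|\delta|)$. Thus $H$ agrees almost everywhere with a function of bounded variation. The same then holds locally on $I_i$ for $\log g_i'-a_i$. This means that $g_i\circ\sigma_i^{-1}$ is of class P. The last assertion follows from Remark \ref{Rws}.

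(ii) By (i) and Lemma \ref{Lbasic}(ii), $A$ is convexifiable if and only if a convex rescaling convexifies $\sigma(A)$. Apply Theorem \ref{T1}.

(iii) In both cases the integrand in \eqref{mean} has variation in $t$ bounded uniformly for almost all $r$. In the semialgebraic case this is because it is bounded and has a uniformly bounded number of intervals of monotonicity \cite{vdD}. So $\sigma$ is of class P, and by (i) so is every convexifying rescaling. Apply Lemma \ref{Lbasic}(ii) and Theorem \ref{T1}.
\end{proof}

Bounded trade-offs need not be assumed. If $F$ is merely full, split each $I_i$ as above, using charts at strict points. Let $s_i:I_i\to\R$ have, on each piece, the same increments as the counting scale of its chart.

\begin{corollary}\label{Cfull}
Let $p\ge3$, and let $F$ be full. Then $A$ is convexifiable if and only if $s=(s_1,\dots,s_p)$ is a rescaling, the frontier of $s(A)$ is properly full, and $s(A)$ passes the test of Theorem \ref{T2}(ii).
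\end{corollary}
\begin{proof}
Sufficiency is clear. If $g$ convexifies $A$, then $s\circ g^{-1}$ is a locally bi-Lipschitz rescaling by Lemma \ref{Lrigid}. The frontier of $g(A)$ is properly full by Lemma \ref{Lgraph}, and hence so is that of $s(A)$. As $s(A)$ is convexifiable, it passes the test.
\end{proof}

The next example uses the criterion in both directions.

\begin{example}\label{Ex1}
Let $Y=(-1,1)^3$, let $\beta\in(1,2)$ be rational, and put
\[
A_1=\{y\in Y: e^Ty+\tfrac1{10}(y_1^2+y_2^2)^{\beta/2}\ge0\},\qquad
A_2=\{y\in Y: e^Ty+\tfrac1{10}|y_1-y_2|^\beta\ge0\}.
\]
Both frontiers are semialgebraic, properly full and of class $C^{1,\beta-1}$, and $G/L$ is bounded on trades.

The Hessian of $(y_1^2+y_2^2)^{\beta/2}$ has norm at most $C|y_i|^{\beta-2}$ for each $i=1,2$. Taylor's formula gives $V\le Q_\rho$ for $A_1$, with $d\rho_i=K|t|^{\beta-2}dt$. So $A_1$ is convexifiable. No $C^2$ rescaling convexifies it. Indeed, its derivatives would be positive by Theorem \ref{T2}(i), and a supporting hyperplane at $g(0)$ would give $e^Ty\ge-C\|y\|^2$ on $A_1$ near $0$.

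For $A_2$ and small $\ell>0$, take the trades
\[
y=(t,t,-2t),\qquad z=(t+\ell,\ t,\ -2t-\ell-\ell^\beta/10),\qquad n=e,
\]
with $t=0,2\ell,4\ell,\dots$ up to $\frac14$. Their loads are at most one, and have disjoint supports in a fixed compact set. Each has $G/L=1+\ell^{\beta-1}/10$. The left side of \eqref{cum} is of order $\ell^{\beta-2}$, while the right side stays bounded. By Theorem \ref{T2}(iii), no rescaling convexifies $A_2$. So the Lipschitz gradient used for the classical schemes cannot be replaced by a H\"older gradient of any exponent below one, whatever transformation is allowed.
\end{example}

For $p=2$ there is no rigidity, because any strictly decreasing continuous curve can be straightened by a rescaling. For frontiers which are not full, convexifiability can depend on long-term dynamical behaviour.

\begin{example}\label{Ex2}
Let $h_3(t)=t$ and $h_4(t)=t+1$, and let $h_5:\R\to\R$ be the lift of a circle homeomorphism with irrational rotation number. Put
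\[
A=\{y\in\R^5:\ y_k\ge-h_k(y_1),\ y_k\ge-y_2,\ k=3,4,5\}.
\]
Then $A$ is convexifiable if and only if the homeomorphism is conjugate to a rotation.

If $\phi$ lifts a conjugacy, then $g_1=g_2=\phi$ and $g_k(t)=-\phi(-t)$ turn $A$ into a polyhedron. Conversely, let $g(A)$ be convex. Its projections on the coordinate planes $(1,k)$ and $(2,k)$ are convex, so each $g_2h_kg_1^{-1}$ is of class P. Hence so are $g_1h_4g_1^{-1}$ and $g_1h_5g_1^{-1}$. A change of variable of class P, extended from one fundamental interval, turns the first into the unit translation. So our homeomorphism is conjugate to one of class P. By Denjoy's theorem, a homeomorphism of class P with irrational rotation number is conjugate to a rotation \cite[Chapter VI]{Her}.
\end{example}

\section{Mixed-integer linear and polynomial problems}\label{S5}

Again let $p\ge2$. Suppose first that $A$ is the intersection of $Y$ with a finite union of polyhedra. This covers mixed-integer linear problems with bounded integer variables. Call $c\in F$ a \emph{reflex point} if, for linearly independent $n,n'\geqq0$, the set $A$ is given near $c$ by
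\[
\max\{\langle n,y-c\rangle,\langle n',y-c\rangle\}\ge0 .
\]
The function $u_A$ is piecewise affine. Hence, up to scaling of the normals, only finitely many pairs of hyperplanes occur. Moreover, outside finitely many flats of dimension at most $p-3$, every point of $F$ is either reflex or a point near which $A$ is convex.

\begin{theorem}\label{T3}
Such a set $A$ is convexifiable if and only if, at every reflex point, $n'$ is proportional to a vector obtained from $n$ by multiplying one component by a positive number. In that case a convex piecewise linear rescaling convexifies $A$.
\end{theorem}
\begin{proof}
Let $g$ convexify $A$, and let $c$ be reflex. Suppose $n_i=0<n_i'$. Take $y$ very close to $c$ with $\langle n,y-c\rangle=0>\langle n',y-c\rangle$. The ray $y+te^i$ stays in $F$ for a while and then enters the interior of $A$. Its image under $g$ is a straight line with the same behaviour, which is impossible for a convex set. So $n$ and $n'$ have the same support $S$, and $|S|\ge2$.

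If $\spn\{n,n'\}$ contains some $e^i$, then $n$ and $n'$ are proportional outside coordinate $i$, as required. Otherwise $|S|\ge3$. Freeze the coordinates outside $S$; the resulting slice of $A$ is convexified by $(g_i)_{i\in S}$. For frontier points $y,z$ of the slice near $c$, the normal $m\in\{n,n'\}$ active at $z$ is positive and satisfies $\langle m,z-y\rangle\ge0$. So $c$ is uniformly proper in the slice. By Lemma \ref{Lrigid}, each $g_i$, $i\in S$, is bi-Lipschitz near $c_i$.

The flat $c+\{n,n'\}^\perp$ in the slice contains a line through $c$ on which no coordinate in $S$ is constant. At almost every point of this line near $c$, all these $g_i$ have positive derivatives. There the tangent cone of the transformed slice is a union of two half-spaces with independent normals. It is not convex, a contradiction.

Conversely, assume the condition. Near a reflex point, after interchanging $n$ and $n'$ if necessary, $A$ is given by
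\[
\sum_{l\ne i}n_l(y_l-c_l)+n_i\max\{y_i-c_i,\gamma(y_i-c_i)\}\ge0
\]
with $\gamma>1$ and $n_i>0$. Finitely many triples $(i,c_i,\gamma)$ occur. Let $g$ be a convex piecewise linear rescaling such that, for each triple, the slope of $g_i$ is multiplied by at least $\gamma$ at $c_i$. A single kink of ratio $\gamma$ turns $A$ near $c$ into a half-space. So $g(A)$ is convex near $g(c)$, by Lemma \ref{Lbasic}(i). The same lemma covers the points near which $A$ is convex.

Thus, in a ball around any frontier point, $u_{g(A)}$ is locally convex outside finitely many flats of dimension at most $p-2$. The segments avoiding these flats are dense among all segments, so $u_{g(A)}$ is convex in the ball. Apply Lemma \ref{Lbasic}(iii).
\end{proof}

For instance, the union of $\{e^Ty\ge0\}$ and $\{y_1+y_2+3y_3\ge0\}$ is convexifiable, whereas the union of $\{e^Ty\ge0\}$ and $\{y_1+2y_2+3y_3\ge0\}$ is not. The first non-convexifiable sets in $\R^3$ are those of \cite{KM}; see also \cite{Web}.

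If the objectives and constraints are polynomial, then $A$ is semialgebraic. Theorem \ref{T3} and Example \ref{Ex1} show that powers and exponentials are not enough for this class: kinks and fractional powers can both be necessary. We now show that finitely many of them suffice. We write $\zeta^m=\prod_l\zeta_l^{m_l}$.

\begin{lemma}\label{Lmono}
Let $\omega:(0,\infty)\to(0,\infty)$ be nondecreasing with $\omega(0+)=0$. Let $m_h\in\R^d$ and $k_h\in\R^d_+$ be finitely many vectors. If $\sum_h\zeta^{m_h}\omega(\zeta^{k_h})$ is bounded away from zero on some cube $(0,\epsilon)^d$, then $\sum_h\zeta^{m_h+\alpha k_h}\ge1$ on $(0,1)^d$ for all small $\alpha>0$.
\end{lemma}
\begin{proof}
Pass to a minimal set of indices for which the hypothesis holds. Let $v\in\R^d_+$ satisfy $\langle m_h,v\rangle\ge0$ for all $h$. Replace $\zeta_l$ by $\zeta_ls^{v_l}$ and let $s\downarrow0$. No term increases, and any term with $\langle m_h+k_h,v\rangle>0$ tends to zero. Such a term could be omitted from the hypothesis. So by minimality $\langle m_h,v\rangle=\langle k_h,v\rangle=0$ for all $h$.

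Hence $\Phi(v)=\max_h\langle-m_h,v\rangle$ is nonnegative on $\R^d_+$, and $\Psi(v)=\sum_h\langle k_h,v\rangle$ vanishes wherever $\Phi$ does. Split $\R^d_+$ into finitely many polyhedral cones on which $\Phi$ is linear. Checking their generators shows that $\alpha\Psi\le\Phi$ for small $\alpha$. So for each $v\geqq0$ some $h$ has $\langle m_h+\alpha k_h,v\rangle\le0$. Take $v_l=-\log\zeta_l$.
\end{proof}

We use resolution of singularities in the following form \cite[Section 4]{BM}. Given finitely many nonzero polynomials on $\R^m$, there are a real analytic manifold and a proper surjective analytic map $\varphi$ from it to $\R^m$ with this property. Each point of the manifold is the centre of a coordinate system in which every one of the polynomials, composed with $\varphi$, is a monomial times a nonvanishing analytic function.

\begin{theorem}\label{T4}
Let $Y$ be bounded and $A$ semialgebraic. If some convex bi-Lipschitz rescaling convexifies $A$, then there are finite sets $P_i\subset\cl I_i$ and numbers $\alpha\in(0,1]$, $K>0$ such that $A$ is convexified by
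\begin{equation}\label{univ}
g_i(t)=\int^t\exp\Big(K\sum_{b\in P_i}\sgn(s-b)\,\big(1+|s-b|^\alpha\big)\Big)\,ds .
\end{equation}
\end{theorem}
\begin{proof}
By Corollary \ref{C1}, $G/L$ is bounded on trades. By Remark \ref{Radd}, $V\le Q_\rho$ for some finite measures $\rho_i$. Fix $c\in\cl Y$. We claim that, for some $C$ and $\alpha\in(0,1]$, the trades with $y,z$ near $c$ satisfy $V\le Q_{\rho^c}$, where
\[
\rho^c_i=C\big(\delta_{c_i}+|t-c_i|^{\alpha-1}dt\big).
\]
This suffices. Finitely many of these neighbourhoods cover $\cl Y$. Let $P_i$ consist of the $i$-th coordinates of their centres, and take the least $\alpha$. For large $K$, the measures which produce \eqref{univ} through \eqref{form} dominate any fixed multiple of the $\rho^c$. The local form of Theorem \ref{T1} then applies.

\emph{Step 1: monomial coordinates.} Translate so that $c=0$. The trades normalized by $e^Tn=1$ form a semialgebraic subset of $\R^{3p}$, by the Tarski--Seidenberg theorem. Apply resolution to the polynomials defining this set, together with
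\[
V,\quad n_i,\quad y_i,\quad z_i,\quad y_i-z_i,\quad y_i+z_i\qquad(i=1,\dots,p).
\]
Cover the compact set $\varphi^{-1}\{(0,0,n):n\geqq0,\ e^Tn=1\}$ by finitely many small coordinate cubes centred at its points. As $\varphi$ is proper and onto, their images contain all normalized trades with $y,z$ near $0$.

Split each cube according to the signs $+,-,0$ of the coordinates. Our polynomials have constant sign on each piece, so we need only consider the pieces which are mapped into the set of trades. Identify one of them with $(0,\epsilon)^d$, with coordinates $\zeta$. Each of the functions
\[
V,\quad n_i,\quad |y_i|,\quad |z_i|,\quad \ell_i=|y_i-z_i|,\quad D_i=\max\{|y_i|,|z_i|\}
\]
is identically zero on the piece, or lies between two positive multiples of a monomial. For $D_i$ this holds because $y_i^2-z_i^2$ has constant sign. The set $S$ of indices with $0\in[y_i,z_i]$ is constant on the piece. Below we omit the indices with $n_i\ell_i\equiv0$.

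The function $y_i$ vanishes at the centre of the cube. So if $y_i\not\equiv0$, its monomial contains some variable $\zeta_l$. The cube being small, we have
\begin{equation}\label{spread}
\zeta_l\,\partial_l\log|y_i|\ge\tfrac12 .
\end{equation}

\emph{Step 2: averaging.} Let $\rho_i'$ be $\rho_i$ with its atom at $0$ removed, and put $\omega(r)=r+\sum_i\rho_i'([-r,r])$. Then $\omega(0+)=0$. Fix $\zeta$, and let $\tilde\zeta_l=\theta_l\zeta_l$ with $\theta$ uniformly distributed in $[\frac12,1]^d$. A tilde marks values at $\tilde\zeta$. All the functions listed above change by bounded factors. With constants $C$ independent of $\zeta$, we claim that
\begin{equation}\label{exp}
E\,\rho_i'([\tilde y_i,\tilde z_i])\le C\,\frac{\ell_i}{D_i}\,\omega(CD_i).
\end{equation}
The interval lies in $[-CD_i,CD_i]$, so this is clear if $\ell_i\ge D_i/2$. Otherwise $|y_i|\ge D_i/2$. By \eqref{spread}, $\tilde y_i$ is then monotone in $\theta_l$, with $|\partial\tilde y_i/\partial\theta_l|\ge D_i/C$. A given $t$ can lie in the interval only if $|\tilde y_i-t|\le C\ell_i$, which has probability at most a constant times $\ell_i/D_i$. Integrating over $t$ with respect to $\rho_i'$ gives \eqref{exp}.

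Now take expectations in the inequality $V\le Q_\rho$ at $\tilde\zeta$. We obtain, throughout the piece,
\[
V\le C\sum_{i\in S}n_i|z_i|+C\sum_in_i\frac{\ell_i^2}{D_i}\,\omega(CD_i).
\]

\emph{Step 3: replacing $\omega$ by a power.} Divide by $V$ and apply Lemma \ref{Lmono} to $\omega(C\,\cdot)$, with $k_h=0$ for the terms of the first sum. For small $\alpha>0$ this gives
\[
V\le C\sum_{i\in S}n_i|z_i|+C\sum_in_i\ell_i^2D_i^{\alpha-1}.
\]
The first sum is the contribution of $\delta_0$ to $Q$. For the second, note that
\[
\int_{[y_i,z_i]}|z_i-t|\,|t|^{\alpha-1}dt\ge\tfrac12\ell_i^2D_i^{\alpha-1}.
\]
As there are finitely many pieces, the claim follows.
\end{proof}

\begin{corollary}
Let $p\ge3$, and let $A$ be semialgebraic with properly full frontier. If any rescaling convexifies $A$, then, for every open box $Y'$ with compact closure in $Y$, a rescaling of the form \eqref{univ} convexifies $A\cap Y'$.
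\end{corollary}
\begin{proof}
By Theorems \ref{T2}(iii) and \ref{T1}, a convex rescaling convexifies $A$. It is bi-Lipschitz on $Y'$, so Theorem \ref{T4} applies.
\end{proof}

\section{Conclusion}\label{S6}

Convexifiability is governed by a cumulative version of Geoffrion's trade-off bound. We obtained necessary and sufficient conditions in three settings: convex rescalings of arbitrary problems, arbitrary rescalings of problems with $p\ge3$ and a full frontier, and arbitrary rescalings of mixed-integer linear problems with bounded integer variables. For polynomial problems, the family \eqref{univ} achieves everything that convex bi-Lipschitz rescalings can.

Three limits of scope should be noted. The results concern open boxes, so a rescaling need not extend to the boundary unless it is Lipschitz. They concern convexity of the upper image, which is stronger than supportedness of all efficient points when the efficient frontier has gaps. Finally, we have no criterion for nonconvex rescalings of frontiers which are neither full nor polyhedral. By Example \ref{Ex2}, such a criterion would have to recognize which circle homeomorphisms with irrational rotation number are conjugate to rotations.

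\begin{thebibliography}{99}
\bibitem{Ben} H.P. Benson, An improved definition of proper efficiency for vector maximization with respect to cones, \emph{J. Math. Anal. Appl.} 71 (1979), 232--241.
\bibitem{BM} E. Bierstone and P.D. Milman, Semianalytic and subanalytic sets, \emph{Publ. Math. IH\'ES} 67 (1988), 5--42.
\bibitem{CR} C. Connell and E.B. Rasmusen, Concavifying the quasiconcave, \emph{J. Convex Anal.} 24 (2017), 1239--1262.
\bibitem{vdD} L. van den Dries, \emph{Tame Topology and O-minimal Structures}, Cambridge University Press, 1998.
\bibitem{EG} L.C. Evans and R.F. Gariepy, \emph{Measure Theory and Fine Properties of Functions}, CRC Press, 1992.
\bibitem{Geo} A.M. Geoffrion, Proper efficiency and the theory of vector maximization, \emph{J. Math. Anal. Appl.} 22 (1968), 618--630.
\bibitem{Her} M.R. Herman, Sur la conjugaison diff\'erentiable des diff\'eomorphismes du cercle \`a des rotations, \emph{Publ. Math. IH\'ES} 49 (1979), 5--233.
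\bibitem{Hir} M. Hirschberger, Connectedness of efficient points in convex and convex transformable vector optimization, \emph{Optimization} 54 (2005), 283--304.
\bibitem{Kan} Y. Kannai, Concavifiability and constructions of concave utility functions, \emph{J. Math. Econom.} 4 (1977), 1--56.
\bibitem{KM} Y. Kannai and R. Mantel, Non-convexifiable Pareto sets, \emph{Econometrica} 46 (1978), 571--575.
\bibitem{Kel} H.G. Kellerer, Duality theorems for marginal problems, \emph{Z. Wahrsch. Verw. Gebiete} 67 (1984), 399--432.
\bibitem{KLST} D.H. Krantz, R.D. Luce, P. Suppes and A. Tversky, \emph{Foundations of Measurement}, Vol. I, Academic Press, 1971.
\bibitem{Li} D. Li, Convexification of a noninferior frontier, \emph{J. Optim. Theory Appl.} 88 (1996), 177--196.
\bibitem{LB} D. Li and M.P. Biswal, Exponential transformation in convexifying a noninferior frontier and exponential generating method, \emph{J. Optim. Theory Appl.} 99 (1998), 183--199.
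\bibitem{NS1} F. Neussel and O. Stein, On image space transformations in multiobjective optimization, preprint, Optimization Online, 2025.
\bibitem{NS2} F. Neussel and O. Stein, On supportedness-promoting image space transformations in multiobjective optimization, \emph{Optimization} (2026), doi:10.1080/02331934.2026.2680422.
\bibitem{NS3} F. Neussel and O. Stein, Attainability of properly efficient points via weighted norm scalarization, preprint, Optimization Online, 2026.
\bibitem{PS} A. Pascoletti and P. Serafini, Scalarizing vector optimization problems, \emph{J. Optim. Theory Appl.} 42 (1984), 499--524.
\bibitem{Rome} H.E. Romeijn, J.F. Dempsey and J.G. Li, A unifying framework for multi-criteria fluence map optimization models, \emph{Phys. Med. Biol.} 49 (2004), 1991--2013.
\bibitem{Val} F.A. Valentine, \emph{Convex Sets}, McGraw-Hill, 1964.
\bibitem{Web} R.J. Weber, Attainable sets of quasiconcave markets, II: Convexifiable sets, \emph{Math. Oper. Res.} 3 (1978), 257--264.
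\bibitem{ZS} M. Zamani and M. Soleimani-damaneh, Proper efficiency, scalarization and transformation in multi-objective optimization: Unified approaches, arXiv:1907.01965, 2019.
\end{thebibliography}

\end{document}
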